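# Matching bounds about singular subspaces of structured matrices and tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren's lower bounds for the $\sin\Theta$ distance under a unitarily invariant norm are a scalar rate times $\|I_r\|$. We consider a real $n\times p$ matrix of rank at most $r\le p/2$ in standard Gaussian noise, whose columns lie in an unknown member of an arbitrary known family of subspaces. We prove that the $j$-th principal angle of its right singular subspace has minimax size $\sqrt{pj/J_j}\wedge1$, where $J_j$ is the least Kullback–Leibler divergence between $j$ noisy signal columns and pure noise. This holds up to absolute constant factors in the error, the signal level and the index $j$. It gives the risk in the spectral norm, and within a factor $1+\log r$ in every unitarily invariant norm. With constants depending on the order, we compute $J_j$ for Tucker tensors of all dimensions and ranks. For cubic tensors of order $d+1\ge3$ we find the risk in every unitarily invariant norm without logarithmic loss. It has two terms when only one unfolding is assumed strong, and one term when all are strong and $r^d\le p$. The estimators are not claimed to be computationally efficient.

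*Mathematics subject classification (2020):* 15A18, 15A60, 15A69, 62C20, 62H25.

*Keywords and phrases:* Minimax bounds, unitarily invariant norm, $\sin\Theta$ distance, tensor SVD.

## 1. Introduction

All matrices are real, and $a\wedge b=\min(a,b)$. Let $\mathbb O_{p,k}$ consist of the $p\times k$ matrices with orthonormal columns, and let $\mathbb P_A$ project onto the column space $\operatorname{col}A$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\|\cdot\|$ denotes any unitarily invariant norm, with smaller matrices padded by zeros. Lipschitz constants refer to $\|\cdot\|_F$. The letter $Z$ denotes an array of independent $N(0,1)$ variables.

We observe
$$\hat X=X+Z\in\mathbb R^{n\times p}.$$
If $X$ has rank $k$, let $V\in\mathbb O_{p,k}$ span its row space. An estimator $\tilde V\in\mathbb O_{p,k}$ may be randomized, and may depend on $k$ and on the parameter class. The principal angles $\theta_1\ge\dots\ge\theta_k$ between $V$ and $\tilde V$ form the diagonal matrix $\Theta(V,\tilde V)$. **Throughout, $2r\le p$.** For a class $\mathscr F$ of signals, put
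$$\mathcal R(\mathscr F)=\inf_{\tilde V}\sup_{X\in\mathscr F}\mathbb E\|\sin\Theta(V,\tilde V)\|.$$

Let $\mathscr E$ be any family of subspaces of $\mathbb R^n$, one of which has dimension at least $r$. For $t>0$ define
$$\mathscr F_k(\mathscr E,t)=\{X:\operatorname{rank}X=k,\ \sigma_k(X)\ge t,\ \operatorname{col}X\subset E\text{ for some }E\in\mathscr E\}$$
and $\mathscr F(\mathscr E,t)=\bigcup_{k=1}^r\mathscr F_k(\mathscr E,t)$. No upper bound on $\sigma_1(X)$ is assumed. Row sparsity, clustering of rows, change points and low multilinear rank are constraints of this kind.

For deterministic perturbations with bounded blocks, Cai and Zhang [5] proved spectral and Frobenius lower bounds for estimating $V$ alone. Ren [11] treated every unitarily invariant norm and obtained bounds proportional to $\|I_r\|$. For Gaussian noise and $\mathscr E=\{\mathbb R^n\}$, the rate is
$$\rho_n(t)=\frac{\sqrt{p(t^2+n)}}{t^2}\wedge1 .$$

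**THEOREM 1.** ([5]) *On $\mathscr F_r(\{\mathbb R^n\},t)$, the leading $r$ right singular vectors $\hat V$ of $\hat X$ satisfy $\mathbb E\|\sin\Theta(V,\hat V)\|_2^2\le C\rho_n(t)^2$. This order is optimal when $r$ is at most a small fixed fraction of $n\wedge p$.*

Cai, Li and Ma [4] allow a general constraint on the subspace being estimated and leave the other side free. Their bounds are for Frobenius loss and bounded condition number, and they match them in particular examples. For tensors of order three with comparable dimensions, ranks $O(\sqrt p)$ and all unfoldings of strength $t$, Zhang and Xia [12] found the rate $\sqrt p/t$. They attain it in all Schatten norms for $t\gtrsim p^{3/4}$, and in the Frobenius norm down to $t\asymp\sqrt p$. Sharp asymptotics are known for fixed rank and product priors [1, 10].

We ask what an arbitrary constraint on the *left* side is worth for estimating the *right* subspace, at any rank. The answer is a sequence of detection exponents.

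**DEFINITION 1.** For $j\le r$, let $\mathscr C_j(t)$ consist of the $M\in\mathbb R^{n\times j}$ with $\sigma_j(M)\ge t$ and $\operatorname{col}M\subset E$ for some $E\in\mathscr E$. Put
$$J_j(t)=\inf \mathrm{KL}(M+Z\,\|\,Z),\qquad \varepsilon_j(t)=\sqrt{\frac{pj}{J_j(t)}}\wedge1 .$$
Here KL is the divergence between the two laws. The infimum is over random $M$, independent of $Z$, with values in a compact subset of $\mathscr C_j(t)$.

The number $J_j$ involves neither $p$ nor $r$. In the next three statements, $c,C>0$ are absolute constants.

**THEOREM 2.** *For every $\mathscr E$, every $j\le r$ and every estimator,*
$$\sup_{X\in\mathscr F_j(\mathscr E,t)}\Pr\big\{\sin\theta_{\lceil j/8\rceil}\ge c\,\varepsilon_j(2t)\big\}\ge\tfrac12 .$$
*If a subspace $E_0$ of dimension $r-j$ is orthogonal to all members of $\mathscr E$, the same bound holds over $\mathscr F_r(\{E\oplus E_0:E\in\mathscr E\},t)$.*

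**THEOREM 3.** *For every $\mathscr E$ and $t$, there is an estimator such that*
$$\sup_{X\in\mathscr F(\mathscr E,t)}\ \mathbb E\max_{j\le\operatorname{rank}X}\frac{\sin\theta_j}{\varepsilon_j(t/7)}\le C .$$

**COROLLARY 1.** *For every unitarily invariant norm,*
$$c\max_{j\le r}\varepsilon_j(2t)\|I_j\|\le\mathcal R(\mathscr F(\mathscr E,t))\le C\big\|\operatorname{diag}(\varepsilon_1(t/7),\dots,\varepsilon_r(t/7))\big\|.$$
*The risk is also at most $C(1+\log r)\max_j\varepsilon_j(t/7)\|I_j\|$.*

This follows from $\|I_j\|\le8\|I_{\lceil j/8\rceil}\|$ and $\|\sin\Theta\|\le\sum_l\sin\theta_{2^l}\|I_{2^l}\|$. For the spectral norm, both sides of the display reduce to $\max_j\varepsilon_j$.

We turn to tensors, for which constants may depend on $d$. View an $n_1\times\dots\times n_d\times p$ tensor as a matrix with $n=\prod n_i$ rows. Bounds $s_i\le n_i$ on the ranks of its first $d$ modes correspond to
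$$\mathscr E=\{E_1\otimes\dots\otimes E_d:\ E_i\subset\mathbb R^{n_i},\ \dim E_i=s_i\}.\tag{1}$$
Given $j\le\prod s_i$, first replace each $s_i$ by $s_i\wedge j\prod_{l\ne i}s_l$. This changes at most one rank and does not change $\mathscr C_j(t)$. Then put $D_0=j\prod s_i$ and $D_i=n_is_i$. Consider the following pairs $(N,D)$:
$$\Big(D_0\prod_{i\in S}\frac{n_i}{s_i},\ \sum_{1\le i\le d,\ i\notin S}D_i\Big),\quad S\subset\{1,\dots,d\};\qquad\Big(D_i,\ \sum_{0\le l\le d,\ l\ne i}D_l\Big),\quad 1\le i\le d.\tag{2}$$
With $w=jt^2$, call $w^2/(N+w)$ the *value* of a pair. A pair is *admissible* if its value is at least $D$. Let $\psi_j(t)$ be the largest value of an admissible pair.

**THEOREM 4.** *There is $\kappa=\kappa(d)$ such that, for the family (1), all dimensions and ranks, and all $j\le\prod s_i$,*
$$\psi_j(t/\kappa)-1\le J_j(t)\le\psi_j(\kappa t)+\kappa .$$

The additive constants affect $\varepsilon_j$ only by constant factors. For $d=1$ we get $\varepsilon_j\asymp\rho_n(t)$, as in Theorem 1. For higher orders, different angles can have different rates.

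Let $d\ge2$. Let $\mathscr T(t)$ consist of the $p\times\dots\times p$ tensors of order $d+1$ with all multilinear ranks at most $r$, whose last unfolding has $\sigma_r\ge t$.

**THEOREM 5.** *Put $k(t)=\lfloor r\rho_{r^d}(t)^2\rfloor$, $\|I_0\|=0$, and*
$$R(t)=\rho_{r^d}(t)\,\|I_r\|+\rho_{p^d}(t)\,\|I_{k(t)}\| .$$
*For $d\ge2$, $2r\le p$ and every unitarily invariant norm, $cR(Ct)\le\mathcal R(\mathscr T(t))\le CR(ct)$.*

**REMARK 1.** For order three, the normalized Frobenius risk is small exactly when $t^2\gg p+r\sqrt p$. The spectral risk is small exactly when $t^2\gg pr\wedge p^{3/2}$. So no formula of the form rate times $\|I_r\|$ covers all norms. By Theorem 1, the plain SVD of the unfolding is rate optimal in the spectral norm whenever $t^2\le cpr$.

The second term comes from weak directions in the other modes. Let $\mathscr T^*(t)\subset\mathscr T(t)$ be the class in which *every* unfolding has $\sigma_r\ge t$, as in [12].

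**THEOREM 6.** *If $d\ge2$, $2r\le p$ and $r^d\le p$, then for all $t>0$ and every unitarily invariant norm,*
$$c\Big(\frac{\sqrt p}{t}\wedge1\Big)\|I_r\|\le\mathcal R(\mathscr T^*(t))\le C\Big(\frac{\sqrt p}{t}\wedge1\Big)\|I_r\| .$$

**REMARK 2.** Thus the rate of Zhang and Xia holds in the spectral norm down to $t\asymp\sqrt p$, with growing rank. We do not settle the case $r^d>p$ of Theorem 6, and we do not remove the logarithm in Corollary 1 for general families and norms.

We use the following standard facts [3]. If $F$ is 1-Lipschitz, then $\operatorname{Var}F(Z)\le1$ and $\mathbb Ee^{\lambda(F(Z)-\mathbb EF(Z))}\le e^{\lambda^2/2}$. If $\Pr(Z\in A)\ge1/2$, then $\Pr\{\operatorname{dist}(Z,A)>x\}\le e^{-x^2/2}$. A subset of the unit ball of an $N$-dimensional normed space contains a $\delta$-net of at most $(1+2/\delta)^N$ points.

## 2. Proof of Theorem 2

The next proposition combines Fano's method for mixtures, as in [5], with a volume argument in the spirit of [8].

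**PROPOSITION 1.** *Let $j\le r$ and $q=p-r$. Let $M\in\mathbb R^{n\times j}$ be a bounded random matrix of rank $j$, and let $0<\varepsilon\le1$ satisfy*
$$\varepsilon^2\,\mathrm{KL}(2M+Z\,\|\,Z)\le pj+1 .$$
*Let $H$ be independent of $M$ and uniform on the spectral unit ball of $\mathbb R^{q\times j}$. Put $X=[M,\ \varepsilon MH^T,\ B]$, where the fixed matrix $B\in\mathbb R^{n\times(r-j)}$ either is zero, or has full column rank and satisfies $B^TM=0$. Then every estimator has $\Pr\{\sin\theta_{\lceil j/8\rceil}>\delta\varepsilon\}\ge1/2$, with an absolute $\delta>0$.*

*Proof.* Let $Y_0=M+Z_0$ and $Y_i=\varepsilon M+Z_i$ for $1\le i\le m=\lceil\varepsilon^{-2}\rceil$, with independent noises. Let $d_i$ be the mean divergence of the law of $Y_i$, given $Y_0,\dots,Y_{i-1}$, from the law of $Z$. Convexity gives $d_i\ge d_1$. By the chain rule and an orthogonal change of variables,
$$md_1\le\mathrm{KL}\big(\sqrt{1+m\varepsilon^2}\,M+Z\,\|\,Z\big)\le\mathrm{KL}(2M+Z\,\|\,Z).$$
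The last step is data processing, since $1+m\varepsilon^2\le4$. Hence $d_1\le pj+1\le3qj$.

Let $P_H$ be the law of $\hat X$ given $H$. Its middle block can be generated as $Y_1H^T+Z'(I-HH^T)^{1/2}$, and this operation maps pure noise to pure noise. Therefore
$$\mathrm{KL}(P_H\,\|\,P_0)\le d_1\le3qj.\tag{3}$$

The row space $V_H$ of $X$ does not depend on $M$. Fix $\tilde V$, put $h=\lceil j/8\rceil$, and let $A$ be the set of $H$ with $\sin\theta_h(V_H,\tilde V)\le\delta\varepsilon$. For $H,H'\in A$, Weyl's inequality gives $\sin\theta_{2h-1}(V_H,V_{H'})\le2\delta\varepsilon$. The nonzero sines between these two spaces are the nonzero singular values of
$$\varepsilon(I+\varepsilon^2H'H'^T)^{-1/2}(H-H')(I+\varepsilon^2H^TH)^{-1/2}.$$
So $\sigma_{2h-1}(H-H')\le4\delta$. Thus, in the spectral norm, $H-H'$ is within $4\delta$ of a matrix of norm at most 2 and rank at most $2h-2<j/4$.

Netting the two factors of such matrices gives a $\delta$-net of size at most $(C/\delta)^{(q+j)j/4}\le(C/\delta)^{qj/2}$. For a small absolute $\delta$,
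$$\Pr(H\in A)\le(C/\delta)^{qj/2}(5\delta)^{qj}\le e^{-8qj}.$$
Fano's inequality and (3) now bound the success probability by $(3qj+\log2)/(8qj)\le1/2$. $\square$

To prove Theorem 2, choose a random $2M\in\mathscr C_j(2t)$ with divergence at most $J_j(2t)+1$, and take $\varepsilon=\varepsilon_j(2t)$. For the first assertion use $B=0$. For the second let $B$ be $t$ times an orthonormal basis of $E_0$. In each case $X$ belongs to the stated class. $\square$

## 3. Proof of Theorem 3

We first turn a bound on divergences into a single convex statistic. Other comparisons of Gaussian mixtures with pure noise, aimed at detection, appear in [13].

**LEMMA 1.** *Let $\mathscr C=-\mathscr C$, and suppose $\mathrm{KL}(M+Z\|Z)\ge J\ge2$ for every finitely supported random $M\in\mathscr C$. Then there is an even, convex, 1-Lipschitz function $f\ge0$ such that*
$$\mathbb Ef(Z)\le2,\qquad\mathbb Ef(2M+Z)\ge\sqrt J\quad\text{for every fixed }M\in\mathscr C.$$

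*Proof.* Let $\mathcal A$ be the set of convex 1-Lipschitz functions $f\ge0$ with $\mathbb Ef(Z)^2\le2$. For a finitely supported prior, put
$$\ell(y)=\log\mathbb E_M e^{\langle y,M\rangle-\|M\|_F^2/2},\qquad f(y)=\operatorname{dist}(y,\{\ell\le1\}).$$
Both functions are convex. Markov's inequality gives $\Pr\{f(Z)>0\}\le1/e$, so $(\mathbb Ef(Z))^2\le\mathbb Ef(Z)^2/2$. With the variance bound, this shows $f\in\mathcal A$.

Let $Y=M+Z$ and $\bar M=\nabla\ell(Y)=\mathbb E[M\mid Y]$. Let $y'$ be the point of $\{\ell\le1\}$ nearest to $2M+Z$. Then
$$1\ge\ell(y')\ge\ell(Y)+\langle\bar M,M\rangle-\|\bar M\|_F\,f(2M+Z).$$
We have $\mathbb E\ell(Y)\ge J$ and $\mathbb E\langle\bar M,M\rangle=\mathbb E\|\bar M\|_F^2$. Using $ab\le a^2+b^2/4$, we obtain
$$\mathbb Ef(2M+Z)^2\ge4(J-1),\tag{4}$$
where the expectation includes the prior.

The squares of members of $\mathcal A$ form a convex set, because $(\lambda f_1^2+(1-\lambda)f_2^2)^{1/2}\in\mathcal A$. Also, $\mathcal A$ is compact under locally uniform convergence, and $f\mapsto\mathbb Ef(2M+Z)^2$ is continuous. For a finite subset of $\mathscr C$, the finite-dimensional minimax theorem therefore gives one $f$ satisfying (4) at each of its points. By compactness, one $f$ works at every point of $\mathscr C$.

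Replace $f(y)^2$ by $(f(y)^2+f(-y)^2)/2$ to make $f$ even. The variance bound gives $(\mathbb Ef(2M+Z))^2\ge4J-5\ge J$. $\square$

Subgradients of $f$ will play the role of instruments, as in errors-in-variables regression [2]. We need a short list of them that covers all signal directions. A fixed net of directions does not suffice when $\sigma_1(X)$ is unbounded, so we learn a net from the data.

**LEMMA 2.** *Let $f\ge0$ be even, convex and 1-Lipschitz on $\mathbb R^{n\times j}$, with $\mathbb Ef(Z)\le2$. Let $N=pj$ and $a^2\ge C_0N$, where $C_0$ is a large absolute constant. From two independent copies $Y_1,Y_2$ of $X+Z$, one can construct $\xi_1,\xi_2,\ldots\in\mathbb R^{n\times j}$ with $\|\xi_i\|_F\le1$ such that the following holds for every $X$.*

*Call $W\in\mathbb O_{p,j}$ visible if $\mathbb Ef(XW/2+Z)\ge a$. Let $L\le\infty$ be the least index such that $\max_{i\le L}\langle\xi_i,XW\rangle\ge a/4$ for all visible $W$. Then*
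$$\Pr\{\log L>C(N+u)\}\le4e^{-u},\qquad0\le u\le ca^2 .$$

*Proof.* For $\|W\|_2\le1$ and independent noise $Z'_l$, the matrix $T_l(W)=Y_lW+Z_l'(I-W^TW)^{1/2}$ has the law of $XW+Z$. Put $g(W)=\mathbb Ef(XW+Z)$ and
$$K=\{W:\|W\|_2\le\tfrac12,\ g(W)\le a\},\qquad\hat K=\{W:\|W\|_2\le\tfrac12,\ f(T_1(W))\le2a\}.$$
Then $K$ is a symmetric convex body in $\mathbb R^{p\times j}$, and $\hat K$ is observable. Draw $W_1,W_2,\ldots$ independently and uniformly from $\hat K$, taking them to be zero if $\hat K$ has zero volume. Let $\xi_i$ be the subgradient of $f$ of least norm at $T_2(2W_i)$.

*The samples form a net of $K$.* If $W\in K$, then $\Pr(W\notin\hat K)\le e^{-a^2/2}$. If $\|W\|_2\le1/2$ and $W$ has norm $\lambda\ge8$ with respect to $K$, then $g(W/\lambda)=a$. Convexity gives $g(W)\ge\lambda(a-2)\ge\lambda a/2$, so $\Pr(W\in\hat K)\le e^{-\lambda^2a^2/32}$. Hence
$$\mathbb E\operatorname{vol}\hat K\le\Big(8^N+\sum_{\lambda=8}^\infty(\lambda+1)^Ne^{-\lambda^2a^2/32}\Big)\operatorname{vol}K\le9^N\operatorname{vol}K.$$
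By Markov's inequality, outside an event of probability $2e^{-u}$,
$$\operatorname{vol}\hat K\le9^Ne^u\operatorname{vol}K,\qquad\operatorname{vol}(K\setminus\hat K)\le\tfrac1216^{-N}\operatorname{vol}K.$$

Take a $1/8$-net $\mathcal N\subset K$ in the norm of $K$, with $|\mathcal N|\le17^N$. Its convex hull contains $K/2$. For $v\in\mathcal N$, the cell $\frac{15}{16}v+\frac1{16}K$ lies in $K\cap(v+K/8)$. It has sampling probability at least $\frac12144^{-N}e^{-u}$. So, except with further probability $e^{-u}$, the first $L_0=\lfloor e^{C(N+u)}\rfloor$ samples meet every cell. In that case
$$K\subset\bigcup_{i\le L_0}(W_i+K/4).\tag{5}$$

*The subgradients cover the visible directions.* Write $T_2(2W_i)=2XW_i+Z_i$. Given the samples, each $Z_i$ is standard Gaussian. By a union bound,
$$|f(XW+Z_i)-g(W)|\le a/16\qquad(i\le L_0,\ W\in\mathcal N\cup\{2W_i\}),\tag{6}$$
except with probability $2L_0(17^N+1)e^{-a^2/512}$. This is at most $e^{-u}$ if $C_0$ is large and $c$ is small.

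Let $W$ be visible, and choose $0<\tau\le1/2$ with $g(\tau W)=a$. By (5), $H=2W_i-2\tau W$ lies in $K/2$ for some $i\le L_0$. Convexity and (6) give $f(XH+Z_i)\le17a/16$. Moreover $g(-H)\le(a+2)/2\le5a/8$, so
$$g(2W_i)\ge2g(\tau W)-g(-H)\ge11a/8 .$$
By (6) and the subgradient inequality,
$$2\tau\langle\xi_i,XW\rangle\ge f(2XW_i+Z_i)-f(XH+Z_i)\ge a/4 .$$
Since $2\tau\le1$, we have $L\le L_0$. $\square$

We now prove Theorem 3. Mix $\hat X$ with two simulated noise matrices by a $3\times3$ orthogonal matrix with constant first column. This gives independent observations $Y_l=X'+Z_l$, $l=1,2,3$, where $X'=X/\sqrt3$.

Let $k=\operatorname{rank}X$ and $a_j^2=J_j(t/7)$. Call $j\le k$ active if $a_j^2\ge C_0pj$. For other $j$ there is nothing to prove, since $\varepsilon_j(t/7)\ge C_0^{-1/2}$. For active $j$, apply Lemma 1 to $\mathscr C_j(t/7)$ and then Lemma 2 to $Y_1,Y_2$. This gives $\xi_{ji}$ and $L_j$. Every $W=VA$ with $A\in\mathbb O_{k,j}$ is visible, because $X'W/4\in\mathscr C_j(t/7)$.

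Let $\tilde V$ minimize
$$Q(\tilde V)=\max_{j\text{ active}}\ \sup_{i\ge1}\frac{\|\xi_{ji}^TY_3(I-\mathbb P_{\tilde V})\|_*}{\sqrt{pj+\log i}}.$$
This is a countable supremum of continuous functions on a compact set, so a measurable minimizer exists. Let $\zeta$ be the same supremum with $Z_3$ in place of $Y_3(I-\mathbb P_{\tilde V})$. Given $\xi_{ji}$, the function $\|\xi_{ji}^TZ_3\|_*$ is 1-Lipschitz and has mean at most $\sqrt{pj}$. Therefore
$$\Pr(\zeta>1+x)\le\sum_{j,i}e^{-x^2(pj+\log i)/2},$$
and $\mathbb E\zeta^2\le C$. Since $Q(\tilde V)\le Q(V)\le\zeta$,
$$\|\xi_{ji}^TX'(I-\mathbb P_{\tilde V})\|_*\le2\zeta\sqrt{pj+\log i}.\tag{7}$$

The singular values of $V^T(I-\mathbb P_{\tilde V})$ are the $\sin\theta_l$. Its SVD gives $B\in\mathbb R^{p\times j}$ and $A\in\mathbb O_{k,j}$ with $\|B\|_2\le1$ and $V^T(I-\mathbb P_{\tilde V})B=\sin\theta_j\,A$. Pair (7) with $B$ and use the visibility of $VA$. This yields
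$$a_j\sin\theta_j\le8\zeta\sqrt{pj+\log L_j}.$$
Together with $\sin\theta_j\le1$, it gives
$$\frac{\sin\theta_j}{\varepsilon_j(t/7)}\le(8\zeta+1)\sqrt{1+\Lambda_j},\qquad\Lambda_j=\frac{(\log L_j)\wedge a_j^2}{pj}.$$
By Lemma 2, $\Pr\{\Lambda_j>C(1+x)\}\le4e^{-xpj}$ for all $x\ge0$. Indeed, for $xpj>ca_j^2$ the event is empty once $C\ge1/c$. Hence $\mathbb E\max_j\Lambda_j\le C$, and the Cauchy–Schwarz inequality completes the proof. $\square$

## 4. Proof of Theorem 4

We need a standard comparison of Haar and Gaussian matrices.

**LEMMA 3.** *Let $O$ be a submatrix, with $s$ rows, of a Haar orthogonal matrix of size $\nu$. Then $\mathbb EF(O)\le\mathbb EF(\sqrt{3/\nu}\,Z)$ for every convex $F$. Consequently*
$$\mathbb Ee^{\langle O,A\rangle}\le e^{3\|A\|_F^2/(2\nu)},\qquad\mathbb Ee^{\lambda\|OB\|_F^2}\le e^{6\lambda s\|B\|_F^2/\nu}\quad\text{if }0\le\lambda\|B\|_2^2\le\nu/12 .$$

*Proof.* Realize the full Haar matrix $O'$ as the polar factor of $Z\in\mathbb R^{\nu\times\nu}$. Then $\mathbb E[Z\mid O']=\mu O'$ with $\mu=\mathbb E\|Z\|_*/\nu$. Since $\mathbb E\sum\sigma_i(Z)^2=\nu^2$ and $\mathbb E\sum\sigma_i(Z)^4\le3\nu^3$, Hölder's inequality gives $\mu\ge\sqrt{\nu/3}$. Jensen's inequality proves the comparison. The two bounds are then Gaussian integrals, using $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. $\square$

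After the reduction of ranks, $m=\prod s_i\ge j$ and $s_i^2\le D_0=jm$ for all $i$. Multiplying $t$ by $\kappa\ge1$ multiplies the value of every pair by at least $\kappa^2$.

**The lower bound on $J_j$.** Each pair in (2) describes a family of $N$-dimensional spaces that covers $\mathscr C_j(t)$. For the first kind, these are
$$\mathbb R^j\otimes\bigotimes_{i\in S}\mathbb R^{n_i}\otimes\bigotimes_{i\notin S}E_i .$$
For the second kind, they are $\mathbb R^{n_i}\otimes E'$, where $E'$ is an $s_i$-dimensional subspace of $\mathbb R^j\otimes\bigotimes_{l\ne i}E_l$.

Each family is parametrized by orthonormal frames with $D$ entries in all. Net these frames in the spectral norm. We get at most $e^{CD}$ projections $P$ of rank $N$, such that $\max_P\|PM\|_F^2\ge w/4$ on $\mathscr C_j(t)$. The 1-Lipschitz function $F(Y)=\max_P\|PY\|_F$ satisfies
$$\mathbb EF(Z)\le\sqrt N+C\sqrt D,\qquad\mathbb EF(M+Z)\ge\sqrt{N+w/4}-1 .$$
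By Gaussian concentration and the variational formula for KL, the difference of these means is at most $\sqrt{2\,\mathrm{KL}(M+Z\|Z)}$. Thus
$$\sqrt{2J_j(t)}+1\ge\frac{w}{8\sqrt{N+w}}-C\sqrt D .$$
For the pair attaining $\psi_j(t/\kappa)$, the right side is at least $(\kappa/8-C)\sqrt{\psi_j(t/\kappa)}$. A large $\kappa$ gives the claim.

**The upper bound on $J_j$.** It suffices to find a pair in (2) with
$$J_j(t)\le C+\frac{Cw^2}{N+w},\qquad D\le\frac{Cw^2}{N+w}.\tag{8}$$
If $w\ge\max_{0\le i\le d}D_i$, a point mass gives $J_j\le w/2$, and $S=\emptyset$ works.

Otherwise we use the second moment method [7]. Take
$$M=t(U_1\otimes\dots\otimes U_d)G,$$
with independent Haar frames $U_i\in\mathbb O_{n_i,s_i}$ and $G\in\mathbb O_{m,j}$. Let $G_{(i)}$ be the $s_i\times(D_0/s_i)$ unfolding of $G$. By Lemma 3, a net argument and $s_i\le D_0/s_i$, the event
$$\|G_{(i)}\|_2^2\le C_1j/s_i\qquad(1\le i\le d)\tag{9}$$
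has probability at least $1/2$. Condition $G$ on it. With primes denoting independent copies and $O_i=U_i^TU_i'$,
$$J_j(t)\le\log\mathbb Ee^{T},\qquad T=\langle M,M'\rangle=t^2\langle G,(O_1\otimes\dots\otimes O_d)G'\rangle .$$
Each $O_i$ is distributed as a corner of a Haar matrix of size $n_i$.

Let $y_S\in[0,1]$ be $j^{-1}\|(O_1\otimes\dots\otimes O_d)G'\|_F^2$ with $O_i$ replaced by $I$ for $i\in S$. Integrating over $G$ gives
$$\mathbb Ee^T\le2\,\mathbb Ee^{b_0y_\emptyset},\qquad b_0=3w^2/(2D_0).\tag{10}$$
Integrating over $O_i$, with Lemma 3 and (9), gives
$$\mathbb Ee^{by_S}\le\mathbb Ee^{6b(s_i/n_i)y_{S\cup\{i\}}}\qquad\text{if }i\notin S,\ 0\le b\le c_2D_i,\tag{11}$$
where $c_2=1/(12C_1)$.

Write $N_S=D_0\prod_{i\in S}n_i/s_i$. Suppose that
$$\mathbb Ee^T\le C\,\mathbb Ee^{by_{S_0}},\qquad b\le Cw^2/N_{S_0},\qquad N_{S_0}\ge w.\tag{12}$$
Apply (11) for as long as possible. We stop at some $S\supset S_0$ with a coefficient $b'\le C'w^2/N_S$, where $b'>c_2D_i$ for all $i\notin S$. Since $y_S\le1$, the pair indexed by $S$ satisfies (8).

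If $w\le D_0$, then (10) is already of the form (12). In the remaining case, relabel so that $D_1=\max_iD_i>w$. Let $D'$ be the largest $D_i$ with $0\le i\le d$ and $i\ne1$. Fix a small constant $c_1$.

*Case 1: $w^2\ge c_1D_1D'$.* We have $T=t^2\langle O_1,H\rangle$, where $H$ is independent of $O_1$ and $\|H\|_F^2\le\|G_{(1)}\|_2^2\|G'\|_F^2\le C_1j^2/s_1$. Integration over $O_1$ gives $J_j\le Cw^2/D_1$. The pair of the second kind with $i=1$ satisfies (8).

*Case 2: $w^2<c_1D_1D'$ and $D'=D_0$.* Now $b_0\le c_2D_1$, so (11) applies to (10) with $i=1$. Since $N_{\{1\}}\ge D_1>w$, we obtain (12).

*Case 3: $w^2<c_1D_1D'$ and, after relabeling, $D'=D_2$.* Write $O_2=O^-+O^+$, where $O^-$ is obtained by capping the singular values of $O_2$ at $\tau=7\sqrt{s_2/n_2}$. Correspondingly $T=T^-+T^+$, and $e^T\le(e^{2T^-}+e^{2T^+})/2$.

For $T^+$, the matrix paired with $O_1$ has squared Frobenius norm at most $\|G_{(1)}\|_2^2\|G'_{(2)}\|_2^2\|O^+\|_F^2$. Hence
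$$\mathbb Ee^{2T^+}\le\mathbb E\exp\big(6C_1^2c_1n_2\|O^+\|_F^2\big)\le2 .$$
For the last step, $\|O^+\|_F$ is the distance from $O_2$ to the spectral ball of radius $\tau$, which is a convex function. Lemma 3 replaces $O_2$ by $\sqrt{3/n_2}\,Z$. This matrix lies in that ball with probability at least $1/2$, because $\mathbb E\|Z\|_2\le2\sqrt{s_2}$. Gaussian concentration then applies for small $c_1$.

For $T^-$, integrate over $G$ as in (10), which gives the coefficient $4b_0$. Since $\|O^-\|_2\le\tau$, the integration over $O_1$ in (11) now needs only $4b_0\tau^2\le c_2D_1$. This holds for small $c_1$, as
$$4b_0\tau^2=\frac{294\,w^2s_2^2}{D_0D_2}\le294c_1D_1 .$$
Afterwards, replacing $O^-$ by $O_2$ can only increase $y_{\{1\}}$. We obtain (12) with $S_0=\{1\}$. $\square$

## 5. Proof of Theorem 5

For the upper bound, use (1) with $n_i=p$ and $s_i=r$. No rank is reduced, because $d\ge2$. Let $u=t/(7\kappa\sqrt d)$.

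The pair $(jp^d,0)$ gives $\varepsilon_j(t/7)\le C\rho_{p^d}(u)$ for all $j$. If $k(u)<j\le r$, then $ju^4/(r^d+u^2)>pr$. The pair $(jr^d,dpr)$ is then admissible at level $\sqrt d\,u$, and $\varepsilon_j(t/7)\le C\rho_{r^d}(u)$. Corollary 1 bounds the risk by $CR(u)$.

For the lower bound, let $s=\max(1,\lfloor r/2\rfloor)$. In each of the first $d$ modes reserve $r-s$ coordinates. Use (1), with ranks $s$, on the other $n'=p-r+s$ coordinates. The product of the reserved spaces has dimension $(r-s)^d\ge r-1$, so it contains a space $E_0$ as in Theorem 2. The resulting signals lie in $\mathscr T(t)$.

Let $j\le s$. Every admissible pair has value at most $2w^2/(D_0+w)$. For the first kind this follows from $N\ge D_0$. For the second kind, admissibility forces $w\ge D_0$.

Evaluate the pairs at level $v=2\kappa t$, and put $u=\sqrt{14\cdot3^d}\,v$. Since $s\ge r/3$,
$$\psi_j(v)\le\frac{2jv^4}{s^d+v^2}\le\frac{pj}{7\rho_{r^d}(u)^2}.$$
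Thus $\varepsilon_j(2t)\ge c\rho_{r^d}(u)$.

If also $j\le k(u)$, the right side is at most $pr/7$. Every pair except $(jn'^d,0)$ has $D\ge n's\ge pr/6$, so it is not admissible. Hence $\varepsilon_j(2t)\ge c\rho_{p^d}(u)$.

Apply Theorem 2 with $j=s$ and, if $k(u)\ge1$, with $j=s\wedge k(u)$. This gives the two terms of $cR(u)$. $\square$

## 6. Proof of Theorem 6

For the lower bound, apply Proposition 1 with $j=r$ and $\varepsilon=\sqrt{p/(2t^2)}\wedge1$, taking for $M$ the diagonal tensor with $r$ entries equal to $t$. Each resulting $X$ contains $M$ as a subtensor and belongs to $\mathscr T^*(t)$.

For the upper bound it suffices to treat the spectral norm. We select subspaces at random by the exponential mechanism [9]. As in adaptive data analysis [6], the stability of this selection limits its effect on the noise.

**Construction.** As in Section 3, form independent copies $Y_l=X+Z_l$, $0\le l\le d+1$, after dividing $X$ and $t$ by $\sqrt{d+2}$. We choose constants $\alpha,\beta,\eta,\gamma,C_0$ in this order. We may assume $\nu:=t^2/C_0\ge p$, since otherwise the bound is trivial.

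For each $k\le r$, fix a spectral $1/2$-net of the rank $k$ projections on $\mathbb R^p$, of size at most $9^{pk}$. A *step* of size $k$ chooses one member of this net for each mode. A *path* $\omega$ is a possibly empty sequence of steps of total size $|\omega|\le\gamma r$. There are at most $e^{3(d+1)\nu m}$ paths of size $m$. Put $\alpha=3(d+1)+2$.

Let $Q_i(\omega)$ project onto the sum of the spaces chosen in mode $i$. For a tensor $Y$, apply $Q_l(\omega)$ in every mode $l\ne i$, and let $Y[i,\omega]$ be the unfolding of the result with rows indexed by mode $i$. Put
$$h(A)=\log\det(I+AA^T/t^2),\qquad H(\omega)=\sum_{i=1}^{d+1}h\big(Q_i(\omega)Y_i[i,\omega]\big).$$
Each term is nondecreasing when the projections are enlarged. By Mirsky's inequality, $|h(A)-h(A')|\le\|A-A'\|_*/t$. Draw $\hat\omega$ with probability
$$\pi(\omega)\propto\exp\{\nu(\beta H(\omega)-\alpha|\omega|)\}.$$

**Extending a path.** Let $U_i\in\mathbb O_{p,r}$ span the $i$-th mode of $X$. Let $k(\omega)$ be the largest, over $i$, of the number of eigenvalues of $U_i^TQ_i(\omega)U_i$ below $1/2$. Call $\omega$ *good* if $k(\omega)=0$, and in that case put $\omega^+=\omega$.

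Otherwise form $\omega^+$ by appending a step of size $k=k(\omega)$, possibly exceeding the size limit. In mode $i$, let $B_i\subset\operatorname{col}U_i$ be the span of the directions with those small eigenvalues. Choose a net point within $1/2$ of a rank $k$ projection whose range contains $(I-Q_i(\omega))B_i$. This choice depends on $X$ and $\omega$ only.

The map $I-Q_i(\omega^+)$ has norm at most $1/2$ on $B_i$. It has norm at most $1/\sqrt2$ on the orthogonal complement of $B_i$ in $\operatorname{col}U_i$. Therefore
$$U_i^TQ_i(\omega^+)U_i\succeq\tfrac14I\ \text{ for all }i,\qquad\operatorname{tr}U_i^T\big(Q_i(\omega^+)-Q_i(\omega)\big)U_i\ge\tfrac k4\ \text{ for some }i.\tag{13}$$

**The noise after selection.** Call $\omega$ *quiet* if $\|Z_i[i,\omega^+]\|_2\le\eta t$ for all $1\le i\le d+1$, where $\eta\le1/2$.

Let $\Delta$ be a tensor of Frobenius norm one whose $i$-th unfolding has rank one. Adding $\lambda\Delta$ to $Y_i$, with $\lambda>0$, changes every $H(\omega)$ by at most $\lambda/t$. So it changes every $\pi(\omega)$ by a factor of at most $e^{2\beta\nu\lambda/t}$. The Gaussian shift formula gives
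$$\mathbb E\big[e^{\lambda\langle Z_i,\Delta\rangle}\mid\hat\omega=\omega\big]\le\exp(\lambda^2/2+2\beta\lambda t/C_0).$$
Given $\omega$, the rows of $Z_i[i,\omega^+]$ lie in a fixed space of dimension at most $((\gamma+1)r)^d\le(\gamma+1)^dp$. Take $1/4$-nets of the two unit spheres. For large $C_0$, the probability that $\hat\omega$ is not quiet is at most
$$(d+1)\,9^{(1+(\gamma+1)^d)p}e^{-\eta^2t^2/32}\le e^{-\nu}.$$
The same bound holds for the empty path, without conditioning.

For quiet $\omega$, the matrices $A=Y_i[i,\omega^+]$ and $A_0=X[i,\omega^+]$ satisfy
$$(1-\eta)^2(t^2I+A_0A_0^T)\preceq t^2I+AA^T\preceq(1+\eta)^2(t^2I+A_0A_0^T).\tag{14}$$

**Short paths that are not good.** Suppose $\omega$ is quiet, $k=k(\omega)\ge1$ and $|\omega|\le(\gamma-1)r$. Then $\omega^+$ is a path. Take $i$ as in the second part of (13), and write $Q=Q_i(\omega)$ and $Q^+=Q_i(\omega^+)$.

By (13), $A_0A_0^T=t^2U_iGU_i^T$ with $G\succeq4^{-d}I$. We have
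$$h(QA_0)=\log\det G+\log\det(G^{-1}+U_i^TQU_i).$$
Concavity of $\log\det$ and (13) give
$$h(Q^+A_0)-h(QA_0)\ge2c_3k,\qquad c_3=\frac1{8(4^d+1)}.$$
The left side is the log determinant of a Schur complement of size at most $k$. Schur complements are monotone in the positive semidefinite order. So, by (14), replacing $A_0$ by $A$ loses at most $-2k\log(1-\eta)$.

Put $\beta=(\alpha+1)/c_3$. Choose $\eta$ with $-2\log(1-\eta)\le c_3$ and $2(d+1)\beta\eta\le1$. By monotonicity, $H(\omega^+)-H(\omega)\ge c_3k$, and hence $\pi(\omega)\le e^{-\nu}\pi(\omega^+)$. Deleting the last step recovers $\omega$ from $\omega^+$. These paths therefore have total mass at most $e^{-\nu}$.

**Long paths.** Let $H_X$ be the sum of $h$ over the $d+1$ unfoldings of $X$. By (14), a quiet path has $H(\omega)\le H_X+2(d+1)\eta|\omega|$. If the empty path is quiet, then (13) and (14) give
$$H(\emptyset^+)\ge H_X-C_2r,\qquad C_2=(d+1)(d+2)\log4 .$$
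Comparison with $\emptyset^+$ shows that the quiet paths of size $m$ have total mass at most $\exp\{\nu((\beta C_2+\alpha)r-m)\}$. Take $\gamma=\beta C_2+\alpha+2$. The quiet paths with $m>(\gamma-1)r$ then have total mass at most $2e^{-\nu}$.

**The estimator.** We have shown that $\hat\omega$ is good with probability at least $1-5e^{-\nu}$. On this event, $X[d+1,\hat\omega]$ has column space $\operatorname{col}V$ and $\sigma_r\ge2^{-d/2}t$.

Let $\tilde V$ consist of the leading $r$ left singular vectors of $Y_0[d+1,\hat\omega]$. Weyl's inequality gives
$$\big\|(I-\mathbb P_{\tilde V})X[d+1,\hat\omega]\big\|_2\le2\big\|Z_0[d+1,\hat\omega]\big\|_2 .$$
Since $Z_0$ is independent of $\hat\omega$, the right side has conditional mean at most $C\sqrt p$. Thus
$$\mathbb E\|\sin\Theta(V,\tilde V)\|_2\le C\sqrt p/t+5e^{-\nu}\le C'\sqrt p/t.\qquad\square$$
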